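# A Short Proof That Rationality Survives Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mertikopoulos and Moustakas showed that exponential learning with randomly perturbed payoffs drives every iteratively dominated strategy, pure or mixed, to extinction, however strong the noise. We give a short, complete proof of this theorem. It rests on two observations: the limit points of play consist of surviving strategies, and a surviving strategy does at least as well as any given rival against some limit point. Hence no round of deletion can remove a survivor. The only probabilistic tools are Itô's formula, Itô's isometry and Doob's inequality.**

## I. Introduction

One of the oldest results on the replicator dynamics of Taylor and Jonker [1] is that selection can do the work of strategic reasoning. Akin [2] found that strictly dominated strategies die out, and Samuelson and Zhang [3] extended this to mixed strategies that become dominated only after others have been discarded. Random shocks complicate the picture. In the population model of Fudenberg and Harris [4], the extinction results of Cabrales [5] and Imhof [6] require conditions on the shocks' variances.

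For players who learn from noisy cumulative scores, Mertikopoulos and Moustakas showed that any bounded noise intensity is harmless. This is Theorem 3 of [7], and it is the result that concerns us here. In [7], the first round of deletion is handled by a Brownian time change and the law of the iterated logarithm. The later rounds are treated by induction in [8, Theorem 4.3]. Bravo and Mertikopoulos [9] extended the result to a broad class of learning rules, and Mertikopoulos and Viossat [10] obtained an analogue for imitation dynamics.

The usual argument follows the strategies that die. It first disposes of the dominated ones. It then shows that play eventually stays so close to the reduced game that the next dominance relations hold with a uniform margin, and it repeats the first argument. The most economical version known to us is Viossat's, for deterministic dynamics [11, Appendix A]. It runs this induction on pure strategies and then reaches mixed ones by comparing the pure and mixed deletion procedures (see Echenique and Friedenberg [12] for a full treatment of this comparison).

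Here we follow the strategies that survive, and show that *no survivor is dominated against the survivors*. The witness is a limit point of the trajectory. This removes the separate first round, the approximation by reduced games and the passage from pure to mixed strategies. All that remains of the induction is an inclusion of sets. The time change and the iterated logarithm are not needed either, since a second moment bound suffices.

Several ingredients are borrowed. The comparison of weighted sums of logarithms goes back to [2], [3], and the cancellation of the Itô correction is in [7], [8] and [10, Remark 3.2]. Our noise estimate is the textbook dyadic proof of the martingale strong law, a law already applied to dominated strategies in [13, Theorem 5.1]. The principle that a set which justifies itself withstands iterated deletion underlies Pearce's best response sets [14], and Milgrom and Roberts [15] related the long-run play of adaptive learners to iterated dominance. Our contribution is the limit point argument of section V, which applies this principle directly to the surviving mixed strategies.

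*Outline:* Section II illustrates what has to be proved, and section III gives the definitions. Section IV contains all the stochastic analysis, in one lemma. The theorem is proved in section V.

*Notation and Conventions:* Players carry Latin indices and pure strategies Greek ones. A pure strategy is identified with the corresponding vertex of the simplex. A *limit point* of a path $X$ is a limit of $X(t_n)$ along some sequence $t_n\to\infty$.

## II. A Motivating Example

Consider the following game, adapted from [12]:

| | $L$ | $C$ | $R$ |
|---|---|---|---|
| $T$ | 4, 0 | 0, 4 | 4, 0 |
| $M$ | 0, 4 | 4, 0 | 4, 0 |
| $B$ | 3, 1 | 3, 1 | 3, 0 |

The column $R$ is dominated by $\frac12L+\frac12C$. The mixture $\frac12T+\frac12M$ is a best reply to $R$, but it is dominated by $B$ once $R$ is gone. On the other hand, none of the three rows is ever deleted.

The theorem thus asserts that the *product* of the probabilities of $T$ and $M$ tends to zero, without asserting this of either factor. A proof at full strength must therefore account for mixed strategies as well as pure ones.

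## III. Preliminaries

### A. Games and Iterated Dominance

A finite game $\mathfrak G$ has players $i=1,\dots,N$, finite sets $\mathcal S_i$ of pure strategies, and simplices $\Delta_i$ of mixed strategies. The payoffs $u_i$ are multilinear functions on $\Delta=\prod_i\Delta_i$. We write $u_i(x_{-i};q)$ for the payoff of $q\in\Delta_i$ against the opponents' profile $x_{-i}$, and we put $u_{i\alpha}(x)=u_i(x_{-i};\alpha)$.

Given $D=\prod_jD_j\subseteq\Delta$, a strategy $q\in\Delta_i$ is *(strictly) dominated against $D$* if some $q'\in\Delta_i$ satisfies

$$u_i(p_{-i};q)<u_i(p_{-i};q')\quad\text{for all }p_{-i}\in\prod\nolimits_{j\ne i}D_j. \tag{1}$$

Starting from $D^0=\Delta$, define

$$D_i^{k+1}=\{q\in D_i^k: q\text{ is not dominated against }D^k\}. \tag{2}$$

The strategies in $\bigcap_kD_i^k$ are *rationally admissible*, and all others are *iteratively dominated*. The proof also covers the other usual conventions for deletion (see the remark in section V).

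### B. Exponential Learning and Extinction

In the model of [7], players accumulate noisy scores $U_{i\alpha}$ and mix their strategies accordingly:

$$dU_{i\alpha}=u_{i\alpha}(X)\,dt+\eta_{i\alpha}(X)\,dW_{i\alpha},\qquad X_{i\alpha}=\frac{e^{U_{i\alpha}}}{\sum_\beta e^{U_{i\beta}}}. \tag{3}$$

The $W_{i\alpha}$ are independent standard Wiener processes. We assume only that the coefficients $\eta_{i\alpha}:\Delta\to\mathbb R$ are measurable and bounded, say $|\eta_{i\alpha}|\le\eta$, where $\eta$ may be arbitrarily large.

The presence of $q\in\Delta_i$ in $x_i\in\Delta_i$ is measured by

$$V_q(x_i)=\prod\nolimits_{\alpha:\,q_\alpha>0}x_{i\alpha}^{\,q_\alpha}. \tag{4}$$

The function $V_q$ is continuous, takes values in $[0,1]$, and satisfies $V_q(q)>0$. We say that $q$ *becomes extinct* along a path $X$ if $V_q(X_i(t))\to0$, and that it *survives* otherwise. For a pure strategy $\alpha$, extinction means $X_{i\alpha}(t)\to0$.

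## IV. The Stochastic Replicator Dynamics

The theorem is stated for the equation that (3) induces on $\Delta$, which is equation (16) of [7]:

$$\begin{aligned}\frac{dX_{i\alpha}}{X_{i\alpha}}={}&\big[u_{i\alpha}-u_i\big]dt+\frac12\Big[\eta_{i\alpha}^2(1-2X_{i\alpha})-\sum\nolimits_\beta\eta_{i\beta}^2X_{i\beta}(1-2X_{i\beta})\Big]dt\\&+\eta_{i\alpha}\,dW_{i\alpha}-\sum\nolimits_\beta\eta_{i\beta}X_{i\beta}\,dW_{i\beta}.\end{aligned} \tag{5}$$

All coefficients are evaluated at $X(t)$. A solution in $\Delta$ is *interior* if its coordinates are positive at all times. We work with any such solution, so uniqueness plays no role.

*Lemma 1:* Let $X$ be an interior solution of (5). Almost surely, for all $i$ and all $q,q'\in\Delta_i$,

$$\log\frac{V_q(X_i(t))}{V_{q'}(X_i(t))}=\int_0^t\big[u_i(X_{-i}(s);q)-u_i(X_{-i}(s);q')\big]\,ds+o(t). \tag{6}$$

*Proof:* Fix a player and drop the index $i$. By (5),

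$$\Big(\frac{dX_\alpha}{X_\alpha}\Big)^2=\Big[\eta_\alpha^2(1-2X_\alpha)+\sum\nolimits_\beta\eta_\beta^2X_\beta^2\Big]dt.$$

In Itô's formula $d\log X_\alpha=dX_\alpha/X_\alpha-\frac12(dX_\alpha/X_\alpha)^2$, the terms in $\eta_\alpha^2(1-2X_\alpha)$ therefore cancel. This leaves

$$d\log X_\alpha=u_\alpha(X)\,dt+dM_\alpha+dC, \tag{7}$$

where $M_\alpha(t)=\int_0^t\eta_\alpha(X)\,dW_\alpha$ and the process $C$ does not depend on $\alpha$. Multiply (7) by $q_\alpha-q'_\alpha$, sum over $\alpha$ and integrate. The weights add up to zero, so $C$ drops out. Thus (6) holds for all $q,q'$ as soon as each of the finitely many martingales $M_\alpha$ is $o(t)$.

Doob's $L^2$ inequality [16, Theorem 1.3.8] and Itô's isometry give $\mathbb E\sup_{t\le T}M_\alpha(t)^2\le4\,\mathbb E M_\alpha(T)^2\le4\eta^2T$. Hence

$$\mathbb E\sum_{n\ge0}\Big(2^{-n}\sup_{t\le2^n}|M_\alpha(t)|\Big)^2\le4\eta^2\sum_{n\ge0}2^{-n}<\infty.$$

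The terms of the series on the left thus tend to zero almost surely. Since $1/t\le2\cdot2^{-n}$ for $2^{n-1}\le t\le2^n$, we get $M_\alpha(t)/t\to0$ almost surely. ∎

## V. The Rationality of Survivors

We can now prove Theorem 3 of [7], which includes Theorem 2 of [7] as its first round.

*Theorem 1 (Mertikopoulos and Moustakas):* Let $X$ be an interior solution of (5) for a finite game $\mathfrak G$. Almost surely, for every player $i$ and every iteratively dominated $q\in\Delta_i$,

$$\lim_{t\to\infty}V_q(X_i(t))=0. \tag{8}$$

*Proof:* Fix a sample path on which Lemma 1 holds. Let $A_i\subseteq\Delta_i$ be the set of strategies of player $i$ that survive along it, and let $A=\prod_iA_i$.

*Every limit point of $X$ lies in $A$.* Indeed, if $t_n\to\infty$ and $X(t_n)\to p$, then $V_{p_j}(X_j(t_n))\to V_{p_j}(p_j)>0$ for each player $j$.

*No survivor is dominated against $A$.* Given $q,q'\in\Delta_i$, put $g(x)=u_i(x_{-i};q)-u_i(x_{-i};q')$. As $\Delta$ is compact and $g$ is continuous, $X$ has a limit point $p$ with $g(p)=\limsup_{t\to\infty}g(X(t))$. Since $V_{q'}\le1$, equation (6) gives

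$$\limsup_{t\to\infty}\frac1t\log V_q(X_i(t))\le\limsup_{t\to\infty}\frac1t\int_0^tg(X(s))\,ds\le g(p). \tag{9}$$

If $q$ survives, the left side cannot be negative, so $g(p)\ge0$. As $p\in A$, the strategy $q'$ does not dominate $q$ against $A$.

A strategy that is not dominated against $A$ is not dominated against any larger set. So $A\subseteq D^k$ implies $A\subseteq D^{k+1}$. Since $A\subseteq D^0$, every survivor is rationally admissible. ∎

The convergence result of [7] follows from the same proof.

*Corollary 1.1:* If $\mathfrak G$ has a single rationally admissible profile $x^*$, then $X(t)\to x^*$ almost surely.

*Proof:* Every limit point lies in $A\subseteq\{x^*\}$, and $\Delta$ is compact. ∎

*Remark:* The argument does not depend on the details of the deletion procedure. It applies as written if only some dominated strategies are removed in each round, or if the dominating strategy must itself be undeleted. It also applies if dominance is tested only against the remaining *pure* profiles. Indeed, $p_{j\alpha}>0$ implies that $\alpha$ survives, so by multilinearity $g(p)$ is an average of values of $g$ at pure profiles in $A$. If $g(p)\ge0$, one of these values is nonnegative.

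Inequality (9) also shows that extinction is exponentially fast, with a bound on the exponent that does not involve the noise.

*Corollary 1.2:* Let $\mathcal R$ be the set of rationally admissible pure profiles. Almost surely, every iteratively dominated $q\in\Delta_i$ satisfies

$$\limsup_{t\to\infty}\frac1t\log V_q(X_i(t))\le\min_{q'\in\Delta_i}\max_{a\in\mathcal R}\big[u_i(a_{-i};q)-u_i(a_{-i};q')\big]<0. \tag{10}$$

*Proof:* By the remark and Theorem 1, the number $g(p)$ in (9) is an average of values of $g$ on $\mathcal R$. As $q'$ is arbitrary, the first inequality follows. For the second, choose $k$ and $q'$ such that $q'$ dominates $q$ against $D^k$, and note that $\mathcal R$ is a finite subset of $D^k$. ∎

## VI. Conclusions and Future Work

The extinction theorem splits into two independent facts. The noise changes the players' log-odds by only $o(t)$. Along any path with this property, no survivor is dominated against the survivors.

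Since the proof of Theorem 1 uses the dynamics only through (6), it carries over to discrete time. Suppose that each score in (3) increases at every step by $u_{i\alpha}(X(t))$ plus a martingale difference with second moment at most $\eta^2$. Then (7) holds by definition, with increments in place of differentials, and the rest of the proof goes through with sums in place of integrals.

The limit point argument says nothing about how long players must wait before the decay in (10) sets in. It would be interesting to determine how this waiting time depends on the noise level and on the number of rounds of deletion.
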